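\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm,mathrsfs,bm,booktabs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\wt}{\widetilde}
\newcommand{\X}{\mathscr{X}}
\newcommand{\Y}{\mathscr{Y}}
\newcommand{\C}{\mathscr{C}}
\newcommand{\UI}{\mathscr{U}}
\allowdisplaybreaks

\begin{document}

\title{Optimal perturbation bounds for an $L^{2}$-orthogonal projection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a matrix is perturbed, so are the $L^{2}$-orthogonal projections onto its column space and its row space. X.~Xu obtained upper, lower, and combined bounds for these changes in the Frobenius norm. We sharpen his combined bounds and one of his two pairs of upper and lower bounds, using the same data together with the difference of the ranks. Every value allowed by the new bounds is attained by matrices with the same data, possibly of another size. We also determine exactly which principal angles are compatible with given singular values and a given Frobenius norm of the perturbation. Finally, we prove a combined bound in every unitarily invariant norm. With a common lower bound on the nonzero singular values of the two matrices, it is attained for every position of the column and row spaces, in all these norms at once. With two separate lower bounds, it is optimal in the spectral norm.
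\end{abstract}

\section{Introduction}

Orthogonal projections onto column spaces enter the analysis of least squares problems, generalized inverses, and low-rank approximation. Since the underlying matrix is usually subject to errors, one needs to know how far its projection can move. This question has a long history; see \cite{Stewart1977,Sun1984,StewartSun,Chen2016,Li2018,Xu2020}.

We write $\mathbb{C}^{m\times n}_{r}$ for the set of complex $m\times n$ matrices of rank $r$. For a matrix $M$, we denote its Moore--Penrose inverse by $M^{\dagger}$, and we put $P_{M}=MM^{\dagger}$, $P_{M}^{\perp}=I-P_{M}$, and $\kappa_{M}=\|M\|_{2}\|M^{\dagger}\|_{2}$. The spectral, Frobenius, and Schatten $p$-norms are $\|\cdot\|_{2}$, $\|\cdot\|_{F}$, and $\|\cdot\|_{S_{p}}$. An arbitrary unitarily invariant norm is $\|\cdot\|_{\UI}$; matrices of different sizes are compared after padding with zeros.

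Let $A\in\mathbb{C}^{m\times n}_{r}$ and $B\in\mathbb{C}^{m\times n}_{s}$ be nonzero. Since they can be interchanged, \emph{we assume throughout that $1\le r\le s$}. Put
\[
d=s-r,\quad E=B-A,\quad \wt E=B^{\dagger}-A^{\dagger},\quad
\X=\|P_{B}-P_{A}\|_{F}^{2},\quad \Y=\|P_{B^{\ast}}-P_{A^{\ast}}\|_{F}^{2}.
\]
Sun \cite{Sun1984} proved, among other estimates, that
\begin{equation}\label{Sun}
\|P_{B}-P_{A}\|_{\UI}\le\big(\|A^{\dagger}\|_{2}+\|B^{\dagger}\|_{2}\big)\|E\|_{\UI},\qquad
\X\le\big(\|A^{\dagger}\|_{2}^{2}+\|B^{\dagger}\|_{2}^{2}\big)\|E\|_{F}^{2}.
\end{equation}
Chen et al.\ \cite{Chen2016} refined these and gave combined bounds for $\X$ and $\Y$. For $s=r$, one of them reads
\begin{equation}\label{Chen}
\X+\Y\le\frac{4\|A^{\dagger}\|_{2}^{2}\|B^{\dagger}\|_{2}^{2}}{\|A^{\dagger}\|_{2}^{2}+\|B^{\dagger}\|_{2}^{2}}\|E\|_{F}^{2}.
\end{equation}
Further refinements are due to Li et al.\ \cite{Li2018}.

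The sharpest Frobenius-norm bounds known to us are those of Xu \cite{Xu2020}, which improve the corresponding ones in \cite{Chen2016,Li2018}. Define
\begin{align*}
e_{A}&=\|E\|_{F}^{2}-\|BB^{\dagger}E\|_{F}^{2},&\wt e_{A}&=\|\wt E\|_{F}^{2}-\|\wt EBB^{\dagger}\|_{F}^{2},\\
e_{B}&=\|E\|_{F}^{2}-\|AA^{\dagger}E\|_{F}^{2},&\wt e_{B}&=\|\wt E\|_{F}^{2}-\|\wt EAA^{\dagger}\|_{F}^{2},
\end{align*}
and, for $M\in\{A,B\}$,
\[
\beta_{M}=\min\big\{\|M^{\dagger}\|_{2}^{2}e_{M},\|M\|_{2}^{2}\wt e_{M}\big\},\qquad
\beta'_{M}=\max\big\{\|M\|_{2}^{-2}e_{M},\|M^{\dagger}\|_{2}^{-2}\wt e_{M}\big\}.
\]
Then \cite[Theorems 3.3 and 3.5]{Xu2020} give
\begin{subequations}\label{Xu1}
\begin{gather}
\beta'_{A}+\beta'_{B}\le\X\le\beta_{A}+\beta_{B},\\
2\max\{\beta'_{A},\beta'_{B}\}\le\X\le2\min\{\beta_{A},\beta_{B}\}\quad\text{if } s=r.
\end{gather}
\end{subequations}
A second pair of bounds \cite[Theorems 3.2 and 3.4]{Xu2020} is built on $\|EA^{\dagger}\|_{F}$ and $\|EB^{\dagger}\|_{F}$. Xu's combined bounds use
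\begin{align*}
\Phi_{1}&=\|E\|_{F}^{2}-\|A\wt EB\|_{F}^{2},&\Phi_{0}&=\|\wt E\|_{F}^{2}-\|B^{\dagger}EA^{\dagger}\|_{F}^{2},\\
\Psi_{1}&=\|E\|_{F}^{2}-\|B\wt EA\|_{F}^{2},&\Psi_{0}&=\|\wt E\|_{F}^{2}-\|A^{\dagger}EB^{\dagger}\|_{F}^{2}.
\end{align*}
Let $\Phi(\lambda)=\lambda\Phi_{1}+(1-\lambda)\Phi_{0}$, define $\Psi(\lambda)$ likewise, and let $I_{M}(\lambda)=\lambda\|M^{\dagger}\|_{2}^{-2}+(1-\lambda)\|M\|_{2}^{-2}$. For $\lambda,\mu\in[0,1]$, \cite[Theorem 3.6]{Xu2020} states that
\begin{subequations}\label{Xu2}
\begin{gather}
\X+\min\Big\{\frac{I_{A}(\lambda)}{I_{B}(\lambda)},\frac{I_{B}(\mu)}{I_{A}(\mu)}\Big\}\Y\le\frac{\Phi(\lambda)}{I_{B}(\lambda)}+\frac{\Psi(\mu)}{I_{A}(\mu)},\label{Xu2a}\\
\X+\Y\le\frac{\Phi(\lambda)+\Psi(\mu)}{\min\{I_{A}(\lambda),I_{B}(\lambda),I_{A}(\mu),I_{B}(\mu)\}},\label{Xu2b}\\
I_{B}(\lambda)\X+I_{A}(\lambda)\Y\le2\Phi(\lambda),\quad I_{A}(\mu)\X+I_{B}(\mu)\Y\le2\Psi(\mu)\quad\text{if } s=r.\label{Xu2c}
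\end{gather}
\end{subequations}
By \cite[Theorem 3.7]{Xu2020}, the reverse inequalities hold with $\max$ in place of $\min$ and with $J_{M}(\lambda)=\lambda\|M\|_{2}^{2}+(1-\lambda)\|M^{\dagger}\|_{2}^{2}$ in place of $I_{M}(\lambda)$.

These upper bounds can still be far too large. For $0<\varepsilon<1$, take
\begin{equation}\label{Ex0}
A=\diag(\varepsilon^{-1},\varepsilon,1,0,0,0),\qquad B=\diag(\varepsilon,\varepsilon^{-1},0,1,0,0).
\end{equation}
Here $\X=\Y=2$. However, \eqref{Xu1} gives $\X\le2\varepsilon^{-2}$, and \eqref{Xu2} gives $\X+\Y\le4\varepsilon^{-2}$ for all $\lambda$ and $\mu$. The bound of \cite[Theorem 3.2]{Xu2020} is of order $\varepsilon^{-4}$.

This leads us to ask for the exact information that such data carry about the projections. Our results are as follows.
\begin{itemize}
\item Theorems \ref{thm1} and \ref{thm2} sharpen \eqref{Xu1}, \eqref{Xu2}, and the combined lower bounds. They give the exact ranges of $\X$ and of $(\X,\Y)$ when $d$, the spectral norms of $A,A^{\dagger},B,B^{\dagger}$, and the four quantities $e_{M},\wt e_{M}$ (respectively $\Phi_{i},\Psi_{i}$) are prescribed and the sizes are free. The ratio of the upper to the lower bound for $\X$, which can be $\kappa_{A}^{2}$ in \eqref{Xu1}, becomes at most $(\kappa_{A}+\kappa_{A}^{-1})/2$. The new upper bounds are exact for \eqref{Ex0}.
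\item Theorem \ref{thm3} characterizes the column and row spaces that can occur for given singular values and given $\|E\|_{F}$. It yields explicit upper bounds for $\X$ and $\X+\Y$, attained when $m,n\ge r+s$.
\item Theorem \ref{thm4} is a combined bound in all unitarily invariant norms. It gives the exact minimum of $\|E\|_{\UI}$ for prescribed column and row spaces, when the nonzero singular values of both matrices are at least $\delta$. For two separate lower bounds it gives the exact minimum of $\|E\|_{2}$.
\end{itemize}
Our starting point is the identities of \cite{Chen2016,Xu2020}, and our tools are classical majorization theorems. Complete lists of singular values were used by Z.~Xu and Zhang \cite{XuZhang} to get sharp bounds for a different object, the polar factors. Bounds that couple singular values with subspace angles, under gap conditions, appear in Li and Sun \cite{LiSun}.

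Section \ref{sec:pre} collects the singular value inequalities, the identities, and a construction of matrices with prescribed data. Section \ref{sec:main} contains the bounds and the proofs of their optimality. Section \ref{sec:num} compares old and new bounds on two examples.

\section{Preliminaries}\label{sec:pre}

Singular values $\sigma_{i}(M)$ are listed in nonincreasing order. We use two standard facts \cite[Example II.3.5 and Theorems III.4.5, IV.2.2]{Bhatia}.

\begin{lemma}\label{lem:GN}
{\rm(i) (Gel'fand--Naimark)} If $M_{1},M_{2}\in\mathbb{C}^{N\times N}$ and $\mathcal{J}\subseteq\{1,\ldots,N\}$, then
\[
\prod_{i\in\mathcal{J}}\sigma_{i}(M_{1}M_{2})\le\prod_{i=1}^{|\mathcal{J}|}\sigma_{i}(M_{1})\prod_{i\in\mathcal{J}}\sigma_{i}(M_{2}).
\]

{\rm(ii)} If $\prod_{i\le k}\sigma_{i}(M_{1})\le\prod_{i\le k}\sigma_{i}(M_{2})$ for all $k$, then $\|M_{1}\|_{\UI}\le\|M_{2}\|_{\UI}$ in every unitarily invariant norm.
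\end{lemma}

\begin{lemma}\label{lem:LTR}
Let $L\in\mathbb{C}^{m\times N}$, $R\in\mathbb{C}^{n\times N}$, and $T\in\mathbb{C}^{N\times N}$ with $\sigma_{N}(T)\ge1$. Let $l_{1}\ge\cdots\ge l_{N}$ and $\rho_{1}\ge\cdots\ge\rho_{N}$ be the eigenvalues of $|L|=(L^{\ast}L)^{1/2}$ and $|R|=(R^{\ast}R)^{1/2}$. Then
\[
\|\diag(l_{1}\rho_{N},l_{2}\rho_{N-1},\ldots,l_{N}\rho_{1})\|_{\UI}\le\|LTR^{\ast}\|_{\UI}.
\]
\end{lemma}

\begin{proof}
By the polar decomposition, $LTR^{\ast}$ and $F=|L|\,T\,|R|$ have the same nonzero singular values. By continuity, we may assume that $|R|$ is nonsingular. Since $TT^{\ast}\succeq I$, we have $\sigma_{i}(F|R|^{-1})=\sigma_{i}(|L|T)\ge l_{i}$. Also $\sigma_{i}(|R|^{-1})=1/\rho_{N+1-i}$. Lemma \ref{lem:GN}(i) gives
\[
\prod_{i\in\mathcal{J}}l_{i}\rho_{N+1-i}\le\prod_{i=1}^{|\mathcal{J}|}\sigma_{i}(F)
\]
for every $\mathcal{J}$, and Lemma \ref{lem:GN}(ii) applies.
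\end{proof}

Let $A=U_{1}\Sigma_{1}V_{1}^{\ast}$ and $B=\wt U_{1}\wt\Sigma_{1}\wt V_{1}^{\ast}$ be compact singular value decompositions (SVDs), with positive singular values $\sigma_{1}\ge\cdots\ge\sigma_{r}$ and $\wt\sigma_{1}\ge\cdots\ge\wt\sigma_{s}$. Put $C=U_{1}^{\ast}\wt U_{1}$ and $D=V_{1}^{\ast}\wt V_{1}$. Their singular values are $\cos\theta_{i}$ and $\cos\varphi_{i}$, where
\[
0\le\theta_{1}\le\cdots\le\theta_{r}\le\tfrac{\pi}{2},\qquad0\le\varphi_{1}\le\cdots\le\varphi_{r}\le\tfrac{\pi}{2}
\]
are the principal angles between the column spaces and between the row spaces. (By the row space of $M$ we mean the column space of $M^{\ast}$.) The SVDs of $C$ and $D$ provide orthonormal bases $\{u_{i}\}_{i\le r}$, $\{\wt u_{j}\}_{j\le s}$, $\{v_{i}\}_{i\le r}$, $\{\wt v_{j}\}_{j\le s}$ of these four spaces with
\begin{equation}\label{principal}
u_{i}^{\ast}\wt u_{j}=\delta_{ij}\cos\theta_{i},\qquad v_{i}^{\ast}\wt v_{j}=\delta_{ij}\cos\varphi_{i}.
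\end{equation}
The spaces $\operatorname{span}\{u_{i},\wt u_{i}\}$ $(i\le r)$ and $\operatorname{span}\{\wt u_{j}\}$ $(j>r)$ are mutually orthogonal, and the same holds for the $v$'s. Hence, apart from zeros, the singular values of $P_{B}-P_{A}$ are the $\sin\theta_{i}$, each taken twice, and $d$ ones. In particular,
\begin{equation}\label{xy}
\X=2x+d,\quad\Y=2y+d,\qquad\text{where}\quad x=\sum_{i=1}^{r}\sin^{2}\theta_{i},\quad y=\sum_{i=1}^{r}\sin^{2}\varphi_{i}.
\end{equation}

Define the \emph{weights}
\[
p_{i}=1-(CC^{\ast})_{ii},\quad\wt p_{j}=1-(C^{\ast}C)_{jj},\quad q_{i}=1-(DD^{\ast})_{ii},\quad\wt q_{j}=1-(D^{\ast}D)_{jj}.
\]
They lie in $[0,1]$, and their sums are $x$, $x+d$, $y$, $y+d$, respectively. With $g(t)=(t^{2},t^{-2})\in\mathbb{R}^{2}$, define the \emph{moments}
\[
\bm p=\sum_{i}p_{i}g(\sigma_{i}),\quad\wt{\bm p}=\sum_{j}\wt p_{j}g(\wt\sigma_{j}),\quad\bm q=\sum_{i}q_{i}g(\sigma_{i}),\quad\wt{\bm q}=\sum_{j}\wt q_{j}g(\wt\sigma_{j}).
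\]
Finally, let $\mathscr{I}_{M}=[\|M^{\dagger}\|_{2}^{-1},\|M\|_{2}]$, and let $\C_{M}$ be the convex hull of $g(\mathscr{I}_{M})$. Then
\begin{equation}\label{incl}
\bm p\in x\C_{A},\quad\wt{\bm p}\in(x+d)\C_{B},\quad\bm q\in y\C_{A},\quad\wt{\bm q}\in(y+d)\C_{B}.
\end{equation}
The next lemma restates identities from the proofs in \cite{Xu2020}.

\begin{lemma}\label{lem:id}
We have
\[
(e_{A},\wt e_{A})=\bm p,\quad(e_{B},\wt e_{B})=\wt{\bm p},\quad(\Phi_{1},\Phi_{0})=\wt{\bm p}+\bm q,\quad(\Psi_{1},\Psi_{0})=\bm p+\wt{\bm q}.
\]
\end{lemma}

\begin{proof}
First, $e_{A}=\|P_{B}^{\perp}A\|_{F}^{2}=\tr(\Sigma_{1}^{2}(I-CC^{\ast}))$ and $\wt e_{A}=\|A^{\dagger}P_{B}^{\perp}\|_{F}^{2}=\tr(\Sigma_{1}^{-2}(I-CC^{\ast}))$. This is the first identity. Next, $A\wt EB=-P_{A}EP_{B^{\ast}}$ and $B^{\dagger}EA^{\dagger}=-P_{B^{\ast}}\wt EP_{A}$. By the Pythagorean theorem,
\begin{align*}
\Phi_{1}&=\|E-P_{A}EP_{B^{\ast}}\|_{F}^{2}=\|P_{A}^{\perp}B\|_{F}^{2}+\|AP_{B^{\ast}}^{\perp}\|_{F}^{2},\\
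\Phi_{0}&=\|\wt E-P_{B^{\ast}}\wt EP_{A}\|_{F}^{2}=\|B^{\dagger}P_{A}^{\perp}\|_{F}^{2}+\|P_{B^{\ast}}^{\perp}A^{\dagger}\|_{F}^{2}.
\end{align*}
Evaluating each term as before gives the third identity. The other two follow by interchanging $A$ and $B$.
\end{proof}

We say that $(A',B')$ has the \emph{same type} as $(A,B)$ if $\mathscr{I}_{A'}=\mathscr{I}_{A}$, $\mathscr{I}_{B'}=\mathscr{I}_{B}$, and $\operatorname{rank}B'-\operatorname{rank}A'=d$. The sizes and the ranks themselves may differ. The following lemma shows that \eqref{incl} is the only restriction on the moments.

\begin{lemma}\label{lem:real}
{\rm(i)} Let $m,n\ge r+s$, $p,q\in[0,1]^{r}$, and $\wt p,\wt q\in[0,1]^{s}$, with $\sum\wt p_{j}-\sum p_{i}=\sum\wt q_{j}-\sum q_{i}=d$. These are the weights of a pair in $\mathbb{C}^{m\times n}_{r}\times\mathbb{C}^{m\times n}_{s}$ with arbitrarily prescribed positive singular values.

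{\rm(ii)} Any numbers $x,y\ge0$ and points $\bm p,\wt{\bm p},\bm q,\wt{\bm q}$ satisfying \eqref{incl} are realized by a pair of the same type as $(A,B)$.
\end{lemma}

\begin{proof}
(i) The vectors $(1-p_{i})$ and $(1-\wt p_{j})$ have the same sum, which lies in $[0,r]$. Let $c=(1,\ldots,1,f,0,\ldots,0)\in[0,1]^{r}$ have this sum too. Then $c$ majorizes the first vector, and $c$ padded with $d$ zeros majorizes the second. By Horn's theorem \cite{Horn}, a real vector majorized by $c$ is the diagonal of a Hermitian matrix with spectrum $c$. So there are unitary $W$ and $\wt W$ such that
\[
C=W\big(\diag(c)^{1/2},\,0\big)\wt W^{\ast}\in\mathbb{C}^{r\times s}
\]
satisfies $(CC^{\ast})_{ii}=1-p_{i}$ and $(C^{\ast}C)_{jj}=1-\wt p_{j}$. The matrices
\[
U_{1}=\begin{pmatrix}I_{r}\\0\\0\end{pmatrix},\qquad\wt U_{1}=\begin{pmatrix}C\\(I_{s}-C^{\ast}C)^{1/2}\\0\end{pmatrix}
\]
have orthonormal columns, and $U_{1}^{\ast}\wt U_{1}=C$. Construct $V_{1},\wt V_{1}$ from $q,\wt q$ in the same way, and take $U_{1}\Sigma_{1}V_{1}^{\ast}$ and $\wt U_{1}\wt\Sigma_{1}\wt V_{1}^{\ast}$.

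(ii) Write $\bm p$ and $\bm q$ as nonnegative combinations of finitely many points $g(t)$, $t\in\mathscr{I}_{A}$, with total weights $x$ and $y$. Allowing zero weights, we may use one list of nodes $t$ for both. Do the same for $\wt{\bm p}$ and $\wt{\bm q}$ with a list in $\mathscr{I}_{B}$. Repeat nodes and divide their weights until no weight exceeds $1$. Then append nodes of weight zero, so that each list contains both endpoints of its interval and the second list is longer than the first by $d$. Apply (i) with the two lists as singular values.
\end{proof}

\section{Main results}\label{sec:main}

We first treat the data used in \eqref{Xu1} and \eqref{Xu2}. We then turn to bounds that need only singular values and a norm of $E$.

\subsection{Upper and lower bounds}

\begin{theorem}\label{thm1}
For $M\in\{A,B\}$, define
\[
\overline{x}_{M}=\sqrt{e_{M}\wt e_{M}},\qquad\underline{x}_{M}=\frac{\|M^{\dagger}\|_{2}^{2}e_{M}+\|M\|_{2}^{2}\wt e_{M}}{1+\kappa_{M}^{2}}.
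\]
Then
\begin{equation}\label{new1}
\max\{2\underline{x}_{A}+d,\,2\underline{x}_{B}-d\}\le\X\le\min\{2\overline{x}_{A}+d,\,2\overline{x}_{B}-d\}.
\end{equation}
Every number in this interval is the value of $\X$ for some pair of the same type as $(A,B)$ with the same $e_{A},\wt e_{A},e_{B},\wt e_{B}$. The upper bound is at most $(\kappa_{A}+\kappa_{A}^{-1})/2$ times the lower bound.
\end{theorem}

\begin{proof}
The set $\C_{M}$ is the region between an arc of a hyperbola and its chord:
\[
\C_{M}=\big\{(\xi,\eta):\ \xi,\eta>0,\ \ \xi\eta\ge1,\ \ \|M^{\dagger}\|_{2}^{2}\,\xi+\|M\|_{2}^{2}\,\eta\le1+\kappa_{M}^{2}\big\}.
\]
(If $\kappa_{M}=1$, both sides are a single point.) Thus, for $t\ge0$,
\begin{equation}\label{equiv}
(e_{M},\wt e_{M})\in t\,\C_{M}\iff\underline{x}_{M}\le t\le\overline{x}_{M}.
\end{equation}
For $t=0$, both conditions say that $e_{M}=\wt e_{M}=0$. By \eqref{incl} and Lemma \ref{lem:id}, we obtain $\underline{x}_{A}\le x\le\overline{x}_{A}$ and $\underline{x}_{B}\le x+d\le\overline{x}_{B}$. Since $\X=2x+d=2(x+d)-d$, this proves \eqref{new1}.

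Conversely, let $\X'$ lie in the interval, and put $x'=(\X'-d)/2\ge0$. By \eqref{equiv}, $\bm p\in x'\C_{A}$ and $\wt{\bm p}\in(x'+d)\C_{B}$. Apply Lemma \ref{lem:real}(ii) with $x',x'$ and the points $\bm p,\wt{\bm p},\bm p,\wt{\bm p}$. By Lemma \ref{lem:id}, the resulting pair has the required data.

Finally, put $c=(\kappa_{A}+\kappa_{A}^{-1})/2\ge1$. The arithmetic--geometric mean inequality gives $\overline{x}_{A}\le c\,\underline{x}_{A}$, so $2\overline{x}_{A}+d\le c(2\underline{x}_{A}+d)$.
\end{proof}

\begin{remark}
Lemma \ref{lem:id} gives $\|M\|_{2}^{-4}e_{M}\le\wt e_{M}\le\|M^{\dagger}\|_{2}^{4}e_{M}$. Hence
\[
\beta'_{M}\le\underline{x}_{M}\le\overline{x}_{M}\le\beta_{M}.
\]
The outer inequalities are strict unless all the weight $p$ (for $M=A$) or $\wt p$ (for $M=B$) is carried by the largest singular value, or all of it by the smallest. The mean of two numbers lies between their minimum and maximum, so \eqref{new1} implies both parts of \eqref{Xu1}. The chord inequality used above is the one behind the Kantorovich inequality.
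\end{remark}

\begin{remark}
The relation \eqref{xy} also sharpens Xu's other pair of bounds when $s\ne r$. The proof of \cite[Theorem 3.2]{Xu2020} shows that $x\le\|EA^{\dagger}\|_{F}^{2}-\alpha_{1}$ and $x+d\le\|EB^{\dagger}\|_{F}^{2}-\alpha_{2}$, with the correction terms $\alpha_{1},\alpha_{2}$ defined there. Therefore
\[
\X\le\min\big\{2(\|EA^{\dagger}\|_{F}^{2}-\alpha_{1})+d,\ 2(\|EB^{\dagger}\|_{F}^{2}-\alpha_{2})-d\big\},
\]
whereas the bound in \cite{Xu2020} is the mean of these two numbers. The lower bound \cite[Theorem 3.4]{Xu2020} is treated in the same way. These bounds use different data, and we do not claim that \eqref{new1} always improves them.
\end{remark}

\subsection{Combined upper and lower bounds}

For $h=(h_{1},h_{0})\in\mathbb{R}^{2}$, define
\[
K_{M}(h)=\min_{t\in\mathscr{I}_{M}}\big(h_{1}t^{2}+h_{0}t^{-2}\big).
\]
If $h_{0},h_{1}>0$ and $(h_{0}/h_{1})^{1/4}\in\mathscr{I}_{M}$, this equals $2\sqrt{h_{0}h_{1}}$. Otherwise the minimum is attained at an endpoint. Since $h$ may have negative entries, the next theorem contains upper and lower bounds alike.

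\begin{theorem}\label{thm2}
For every $h\in\mathbb{R}^{2}$,
\begin{subequations}\label{new2}
\begin{align}
K_{B}(h)(\X+d)+K_{A}(h)(\Y-d)&\le2(h_{1}\Phi_{1}+h_{0}\Phi_{0}),\label{new2a}\\
K_{A}(h)(\X-d)+K_{B}(h)(\Y+d)&\le2(h_{1}\Psi_{1}+h_{0}\Psi_{0}).\label{new2b}
\end{align}
\end{subequations}
Conversely, suppose that two numbers $\X',\Y'\ge d$ satisfy \eqref{new2} for all $h$. Then they are the values of $\X,\Y$ for some pair of the same type as $(A,B)$ with the same $\Phi_{0},\Phi_{1},\Psi_{0},\Psi_{1}$.
\end{theorem}

\begin{proof}
The number $K_{M}(h)$ is the minimum of the linear form $\langle h,\cdot\rangle$ on the compact convex set $\C_{M}$. Let $x',y'\ge0$. By the separation theorem, the numbers $\X'=2x'+d$ and $\Y'=2y'+d$ satisfy \eqref{new2} for all $h$ if and only if
\begin{equation}\label{mink}
(\Phi_{1},\Phi_{0})\in(x'+d)\C_{B}+y'\C_{A},\qquad(\Psi_{1},\Psi_{0})\in x'\C_{A}+(y'+d)\C_{B}.
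\end{equation}
For $(x',y')=(x,y)$, these inclusions follow from \eqref{incl} and Lemma \ref{lem:id}. This proves \eqref{new2}.

Conversely, \eqref{mink} provides decompositions $(\Phi_{1},\Phi_{0})=\wt{\bm p}'+\bm q'$ and $(\Psi_{1},\Psi_{0})=\bm p'+\wt{\bm q}'$ whose four terms satisfy \eqref{incl} with $x',y'$. Lemmas \ref{lem:real}(ii) and \ref{lem:id} give the required pair.
\end{proof}

\begin{remark}
For $h=(\lambda,1-\lambda)$ with $\lambda\in[0,1]$, we have
\[
K_{M}(h)\ge I_{M}(\lambda),\qquad-K_{M}(-h)\le J_{M}(\lambda).
\]
Both inequalities are strict when $0<\lambda<1$ and $\kappa_{M}>1$. Since $\X\pm d$ and $\Y\pm d$ are nonnegative, \eqref{new2} implies
\[
I_{B}(\lambda)(\X+d)+I_{A}(\lambda)(\Y-d)\le2\Phi(\lambda),\qquad I_{A}(\mu)(\X-d)+I_{B}(\mu)(\Y+d)\le2\Psi(\mu).
\]
For $d=0$, this is \eqref{Xu2c}. Adding the two inequalities gives \eqref{Xu2b}, and adding them after division by $I_{B}(\lambda)$ and $I_{A}(\mu)$ gives \eqref{Xu2a}. Using $-h$ gives the combined lower bounds of \cite{Xu2020} in the same way.
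\end{remark}

Two choices of $h$ lead to closed forms. The upper one involves no singular values.

\begin{corollary}\label{cor1}
Let $\underline{\sigma}=\min\{\sigma_{r},\wt\sigma_{s}\}$ and $\overline{\sigma}=\max\{\sigma_{1},\wt\sigma_{1}\}$. Then
\begin{equation}\label{new3}
\frac{2\max\{\Phi_{1}+\underline{\sigma}^{2}\overline{\sigma}^{2}\Phi_{0},\ \Psi_{1}+\underline{\sigma}^{2}\overline{\sigma}^{2}\Psi_{0}\}}{\underline{\sigma}^{2}+\overline{\sigma}^{2}}\le\X+\Y\le2\min\big\{\sqrt{\Phi_{0}\Phi_{1}},\sqrt{\Psi_{0}\Psi_{1}}\big\}.
\end{equation}
In particular, $\X+\Y\le2\|E\|_{F}\|\wt E\|_{F}$.
\end{corollary}

\begin{proof}
For the upper bound, take $h=(c,c^{-1})$ with $c>0$, use $K_{M}(h)\ge2$, and take the infimum over $c$. For the lower bound, take $h=-(1,\underline{\sigma}^{2}\overline{\sigma}^{2})$, and use $t^{2}+\underline{\sigma}^{2}\overline{\sigma}^{2}t^{-2}\le\underline{\sigma}^{2}+\overline{\sigma}^{2}$ on $[\underline{\sigma},\overline{\sigma}]$.
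\end{proof}

\begin{remark}
If all the singular values are known, \eqref{new2} can be sharpened further. Replace each product $K_{M}(h)\cdot2t$ by
\[
2\min\Big\{\sum_{i}c_{i}\langle h,g(\sigma_{i}(M))\rangle:\ 0\le c_{i}\le1,\ \sum_{i}c_{i}=t\Big\},
\]
where $i$ runs over the nonzero singular values of $M$. The resulting system holds by Lemma \ref{lem:id}. If $m,n\ge r+s$, every solution $\X',\Y'\in[d,r+s]$ is realized by $m\times n$ matrices with the same singular values and the same $\Phi_{i},\Psi_{i}$. The proof is that of Theorem \ref{thm2}, with the polytope $\{\sum c_{i}g(\sigma_{i}(M))\}$ in place of $t\,\C_{M}$ and with part (i) of Lemma \ref{lem:real} in place of part (ii).
\end{remark}

\subsection{Bounds in terms of the singular values}

The preceding bounds, like those of \cite{Xu2020}, involve products with $A^{\dagger}$ and $B^{\dagger}$. We now assume that only the singular values and $\|E\|_{F}$ are known. Put
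\[
w_{i}=\sigma_{i}\wt\sigma_{i}\quad(i\le r),\qquad\tau=\tfrac12\big|\|A\|_{F}^{2}+\|B\|_{F}^{2}-\|E\|_{F}^{2}\big|,\qquad\omega=\sum_{i=1}^{r}w_{i}-\tau.
\]
The inequality in the next theorem is a direct application of Horn's product inequality (Lemma \ref{lem:GN}(i) with $\mathcal{J}=\{1,\ldots,k\}$). Its converse shows that no other restriction exists.

\begin{theorem}\label{thm3}
We have
\begin{equation}\label{new4}
\sum_{i=1}^{r}w_{i}\cos\theta_{i}\cos\varphi_{i}\ge\tau.
\end{equation}
Conversely, take two subspaces of $\mathbb{C}^{m}$ and two of $\mathbb{C}^{n}$, in each case of dimensions $r$ and $s$, whose principal angles satisfy \eqref{new4}. They are the column and row spaces of a pair $(A',B')$ with the same singular values as $(A,B)$ and with $\|B'-A'\|_{F}=\|E\|_{F}$.
\end{theorem}

\begin{proof}
We have $\tau=|\operatorname{Re}\tr(A^{\ast}B)|$ and $\tr(A^{\ast}B)=\tr(\Sigma_{1}C\wt\Sigma_{1}D^{\ast})$. Pad the four factors with zeros to order $s$. Repeated use of Lemma \ref{lem:GN}(i) gives
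\[
\prod_{i\le k}\sigma_{i}(\Sigma_{1}C\wt\Sigma_{1}D^{\ast})\le\prod_{i\le k}w_{i}\cos\theta_{i}\cos\varphi_{i}\qquad(k\le r).
\]
The modulus of the trace is at most the trace norm, so \eqref{new4} follows from Lemma \ref{lem:GN}(ii).

For the converse, choose bases as in \eqref{principal} and put
\[
A'=\sum_{i\le r}\sigma_{i}u_{i}v_{i}^{\ast},\qquad B'=e^{\mathrm{i}\psi}\sum_{j\le s}\wt\sigma_{j}\wt u_{j}\wt v_{j}^{\ast}.
\]
Then $\operatorname{Re}\tr(A'^{\ast}B')=\cos\psi\sum_{i}w_{i}\cos\theta_{i}\cos\varphi_{i}$. By \eqref{new4}, some real $\psi$ makes this equal to $\operatorname{Re}\tr(A^{\ast}B)$, and then $\|B'-A'\|_{F}=\|E\|_{F}$.
\end{proof}

\begin{corollary}\label{cor2}
Let $\nu\in[0,1/w_{r}]$ be the unique solution of $\sum_{i}w_{i}\min\{1,\nu w_{i}\}=\tau$. Then
\begin{align}
\X&\le r+s-2\sum_{i=1}^{r}\min\{1,\nu^{2}w_{i}^{2}\},\label{new5}\\
\X+\Y&\le2d+4\min_{1\le k\le r}\Big\{r-k+\frac{\omega-\sum_{i>k}w_{i}}{w_{k}}\Big\}.\label{new6}
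\end{align}
If $m,n\ge r+s$, each bound is attained by a pair with the same singular values and the same $\|E\|_{F}$.
\end{corollary}

\begin{proof}
On $[0,1/w_{r}]$, the function defining $\nu$ increases strictly from $0$ to $\sum w_{i}\ge\tau$, so $\nu$ is well defined. The number $c_{i}=\min\{1,\nu w_{i}\}$ minimizes $c^{2}-2\nu w_{i}c$ over $c\in[0,1]$. Hence, by \eqref{new4},
\[
\sum_{i}\cos^{2}\theta_{i}\ge\sum_{i}c_{i}^{2}+2\nu\Big(\sum_{i}w_{i}\cos\theta_{i}-\tau\Big)\ge\sum_{i}c_{i}^{2}.
\]
Since $\X=r+s-2\sum\cos^{2}\theta_{i}$, we get \eqref{new5}. Equality holds in \eqref{new4} and \eqref{new5} for $\cos\theta_{i}=c_{i}$ and $\varphi_{i}=0$.

Next, let $\xi_{i}=(\sin^{2}\theta_{i}+\sin^{2}\varphi_{i})/2$. Then $0\le\xi_{i}\le1-\cos\theta_{i}\cos\varphi_{i}\le1$, so \eqref{new4} gives $\sum w_{i}\xi_{i}\le\omega$. As the $w_{i}$ are nonincreasing,
\[
w_{k}\sum_{i}\xi_{i}\le\omega+\sum_{i}(w_{k}-w_{i})\xi_{i}\le\omega+\sum_{i>k}(w_{k}-w_{i}).
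\]
Since $\X+\Y=2d+4\sum\xi_{i}$, we get \eqref{new6}. For equality, choose $k$ with $\sum_{i>k}w_{i}\le\omega\le\sum_{i\ge k}w_{i}$. Take $\theta_{i}=\varphi_{i}$ equal to $0$ for $i<k$ and to $\pi/2$ for $i>k$, and take $\varphi_{k}=\theta_{k}$ with $w_{k}\sin^{2}\theta_{k}=\omega-\sum_{i>k}w_{i}$. These angles satisfy \eqref{new4} with equality.

When $m,n\ge r+s$, subspaces with any prescribed principal angles exist. Theorem \ref{thm3} now provides the extremal pairs.
\end{proof}

\begin{remark}
Put $\sigma_{i}=0$ for $i>r$. Then $2\omega\le\|E\|_{F}^{2}-\sum_{i\le s}(\sigma_{i}-\wt\sigma_{i})^{2}$, so the term $k=r$ in \eqref{new6} gives
\[
\X+\Y\le2d+\frac{2}{\sigma_{r}\wt\sigma_{r}}\Big(\|E\|_{F}^{2}-\sum_{i=1}^{s}(\sigma_{i}-\wt\sigma_{i})^{2}\Big).
\]
Because they are attained, \eqref{new5} and \eqref{new6} are at least as sharp as every bound that holds in all sizes and depends only on the singular values and $\|E\|_{F}$. This includes \eqref{Chen} and the second bound in \eqref{Sun}. Zero angles always satisfy \eqref{new4}, so these data give no lower bound beyond $\X,\Y\ge d$.
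\end{remark}

\subsection{Combined bounds in unitarily invariant norms}

For $\alpha,\beta>0$ and $\theta\in[0,\pi/2]$, define $\ell_{\pm}(\alpha,\beta,\theta)\ge0$ by
\begin{equation}\label{ell}
\ell_{\pm}(\alpha,\beta,\theta)^{2}=\tfrac12\Big(\alpha^{2}+\beta^{2}\pm\sqrt{(\alpha^{2}-\beta^{2})^{2}+4\alpha^{2}\beta^{2}\cos^{2}\theta}\Big).
\end{equation}
These squares are the eigenvalues of $\left(\begin{smallmatrix}\alpha^{2}&\alpha\beta\cos\theta\\\alpha\beta\cos\theta&\beta^{2}\end{smallmatrix}\right)$. Thus $\ell_{+}\ell_{-}=\alpha\beta\sin\theta$ and $\ell_{-}\le\beta\le\ell_{+}$. As $\theta$ grows, $\ell_{+}$ decreases and $\ell_{-}$ increases. Given $a,b,t>0$, put
\[
z_{i}^{\pm}(t)=\ell_{\pm}(1,t,\theta_{i})\,\ell_{\mp}(a,b/t,\varphi_{i}),\qquad Z(t)=\bigoplus_{i=1}^{r}\diag\big(z_{i}^{+}(t),z_{i}^{-}(t)\big)\oplus bI_{d}.
\]
The parameter $t$ plays the role of the diagonal scaling in Doyle's structured singular value \cite{Doyle}. The formulas for $\ell_{\pm}$ give
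\begin{equation}\label{limits}
\lim_{t\to0}(z_{i}^{+},z_{i}^{-})=(a\sin\varphi_{i},\,b\sin\theta_{i}),\qquad\lim_{t\to\infty}(z_{i}^{+},z_{i}^{-})=(b\sin\varphi_{i},\,a\sin\theta_{i}).
\end{equation}

\begin{theorem}\label{thm4}
{\rm(i)} Let $0<a\le\sigma_{r}$ and $0<b\le\wt\sigma_{s}$. For every $t>0$ and every unitarily invariant norm,
\begin{equation}\label{new7}
\|Z(t)\|_{\UI}\le\|E\|_{\UI}.
\end{equation}

{\rm(ii)} In particular, if $0<\delta\le\min\{\sigma_{r},\wt\sigma_{s}\}$, then
\begin{equation}\label{new8}
\Big\|\bigoplus_{i=1}^{r}\diag\Big(2\cos\frac{\theta_{i}}{2}\sin\frac{\varphi_{i}}{2},\ 2\sin\frac{\theta_{i}}{2}\cos\frac{\varphi_{i}}{2}\Big)\oplus I_{d}\Big\|_{\UI}\le\frac{\|E\|_{\UI}}{\delta}.
\end{equation}
For any prescribed column and row spaces and any $\delta>0$, there is a pair, all of whose nonzero singular values equal $\delta$, for which \eqref{new8} is an equality in every unitarily invariant norm.

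{\rm(iii)} For any prescribed column and row spaces and any $a,b>0$, the minimum of $\|E\|_{2}$ over the pairs with $\sigma_{r}\ge a$ and $\wt\sigma_{s}\ge b$ equals $\sup_{t>0}\|Z(t)\|_{2}$.
\end{theorem}

\begin{proof}
(i) Write $E=LTR^{\ast}$ with
\[
L=(U_{1},\,t\wt U_{1}),\qquad T=\diag(-\Sigma_{1}/a,\ \wt\Sigma_{1}/b),\qquad R=\big(aV_{1},\,(b/t)\wt V_{1}\big).
\]
All singular values of $T$ are at least $1$. By the SVD of $C$, the matrix $L^{\ast}L$ is unitarily similar to the direct sum of $t^{2}I_{d}$ and the blocks $\left(\begin{smallmatrix}1&t\cos\theta_{i}\\t\cos\theta_{i}&t^{2}\end{smallmatrix}\right)$. So the eigenvalues of $|L|$, in nonincreasing order, are
\[
\ell_{+}(1,t,\theta_{1}),\ldots,\ell_{+}(1,t,\theta_{r}),\ \underbrace{t,\ldots,t}_{d},\ \ell_{-}(1,t,\theta_{r}),\ldots,\ell_{-}(1,t,\theta_{1}).
\]
Likewise, those of $|R|$, in nondecreasing order, are
\[
\ell_{-}(a,\tfrac bt,\varphi_{1}),\ldots,\ell_{-}(a,\tfrac bt,\varphi_{r}),\ \underbrace{\tfrac bt,\ldots,\tfrac bt}_{d},\ \ell_{+}(a,\tfrac bt,\varphi_{r}),\ldots,\ell_{+}(a,\tfrac bt,\varphi_{1}).
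\]
The termwise products of the two lists are the diagonal entries of $Z(t)$. Lemma \ref{lem:LTR} gives \eqref{new7}.

(ii) Take $a=b=\delta$ and $t=1$. Since $\ell_{+}(1,1,\theta)=\sqrt2\cos(\theta/2)$ and $\ell_{-}(1,1,\theta)=\sqrt2\sin(\theta/2)$, we obtain \eqref{new8}.

For the equality statements, choose bases as in \eqref{principal} and consider
\begin{equation}\label{model}
A'=\sum_{i\le r}a_{i}u_{i}v_{i}^{\ast},\qquad B'=\sum_{i\le r}b_{i}\wt u_{i}\wt v_{i}^{\ast}+b\sum_{j>r}\wt u_{j}\wt v_{j}^{\ast},
\end{equation}
where $a_{i}\ge a$ and $b_{i}\ge b$. The difference $B'-A'$ is the sum of the matrices $E_{i}=b_{i}\wt u_{i}\wt v_{i}^{\ast}-a_{i}u_{i}v_{i}^{\ast}$ and $b\,\wt u_{j}\wt v_{j}^{\ast}$. These have mutually orthogonal column spaces and mutually orthogonal row spaces. Hence the nonzero singular values of $B'-A'$ are those of the $E_{i}$, together with $d$ copies of $b$.

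Now let $a_{i}=b_{i}=b=\delta$. Then
\[
E_{i}=\tfrac{\delta}{2}(\wt u_{i}+u_{i})(\wt v_{i}-v_{i})^{\ast}+\tfrac{\delta}{2}(\wt u_{i}-u_{i})(\wt v_{i}+v_{i})^{\ast}.
\]
The vectors $\wt u_{i}+u_{i}$ and $\wt u_{i}-u_{i}$ are orthogonal, with lengths $2\cos(\theta_{i}/2)$ and $2\sin(\theta_{i}/2)$. The same holds for $\wt v_{i}\pm v_{i}$ with $\varphi_{i}$. So this formula displays an SVD of $E_{i}$, and equality holds in \eqref{new8}.

(iii) By (i) and \eqref{model}, it suffices to find, for each $i$, numbers $a_{i}\ge a$ and $b_{i}\ge b$ with
\[
\|E_{i}\|_{2}\le\zeta_{i}:=\sup_{t>0}\max\{z_{i}^{+}(t),z_{i}^{-}(t)\}.
\]
Write $\theta=\theta_{i}$, $\varphi=\varphi_{i}$, $c=\cos\theta$, and $c'=\cos\varphi$. The two singular values $s_{1},s_{2}$ of $E_{i}$ (possibly zero) are determined by
\begin{equation}\label{two}
s_{1}^{2}+s_{2}^{2}=a_{i}^{2}+b_{i}^{2}-2a_{i}b_{i}cc',\qquad s_{1}s_{2}=a_{i}b_{i}\sin\theta\sin\varphi.
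\end{equation}
By homogeneity, $\zeta_{i}$ is the supremum of $\ell_{\pm}(\alpha,\beta,\theta)\ell_{\mp}(a/\alpha,b/\beta,\varphi)$ over $\alpha,\beta>0$ and both signs. Thus $\zeta_{i}$ is symmetric in $(a,b)$ and in $(\theta,\varphi)$, and \eqref{two} has the corresponding symmetries. We may therefore assume that $a\ge b$ and $c\le c'$.

\emph{Case 1: $ac\ge bc'$.} Take $a_{i}=a$ and $b_{i}\in[b,a]$ with $b_{i}c'=ac$. (If $c'=0$, take $b_{i}=b$.) By \eqref{two}, the singular values of $E_{i}$ are $a\sin\theta$ and $b_{i}\sin\varphi$. The first is at least the second, because $b_{i}\le a$ and $b_{i}c'=ac$. By \eqref{limits}, $a\sin\theta\le\zeta_{i}$.

\emph{Case 2: $ac<bc'$.} Then $c'>0$ and $ac'\ge bc'>ac\ge bc$. Take $a_{i}=a$ and $b_{i}=b$, and define $t>0$ and $\gamma\ge0$ by
\[
t^{2}=\frac{b(ac'-bc)}{a(bc'-ac)},\qquad\gamma=\frac{t^{2}c}{abc'}.
\]
Put
\[
G=\begin{pmatrix}1&tc\\tc&t^{2}\end{pmatrix},\qquad H=\begin{pmatrix}a^{2}&-abc'/t\\-abc'/t&b^{2}/t^{2}\end{pmatrix}.
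\]
The choice of $\gamma$ makes $G+\gamma H$ diagonal, and the choice of $t$ makes its diagonal entries equal. Hence $G$ and $H$ commute, and their eigenvalues are oppositely ordered on a common eigenbasis. By \eqref{ell}, the eigenvalues of $GH$ are $z_{i}^{\pm}(t)^{2}$. Moreover,
\[
\tr(GH)=a^{2}+b^{2}-2abcc',\qquad\det(GH)=(ab\sin\theta\sin\varphi)^{2}.
\]
By \eqref{two}, the singular values of $E_{i}$ are $z_{i}^{\pm}(t)$, which are at most $\zeta_{i}$.
\end{proof}

\begin{remark}
The limits \eqref{limits} turn \eqref{new7} into bounds of the classical $\sin\theta$ type \cite{DavisKahan,Wedin}. They imply the first bound in \eqref{Sun}, since $\|P_{B}-P_{A}\|_{\UI}\le\|\diag(\sin\theta_{i})\|_{\UI}+\|\diag(\sin\theta_{i})\oplus I_{d}\|_{\UI}$. Intermediate values of $t$ give more. The $i$th pair of entries in \eqref{new8} has product $\sin\theta_{i}\sin\varphi_{i}$ and sum $2\sin\frac{\theta_{i}+\varphi_{i}}{2}$. This sum exceeds $\sin\theta_{i}+\sin\varphi_{i}$ whenever $\theta_{i}\ne\varphi_{i}$. In the trace norm, for instance, the exact bound is
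\[
d+2\sum_{i=1}^{r}\sin\frac{\theta_{i}+\varphi_{i}}{2}\le\max\big\{\|A^{\dagger}\|_{2},\|B^{\dagger}\|_{2}\big\}\|E\|_{S_{1}}.
\]
For two partial isometries with the same row space, \eqref{new8} reduces to the extremal property of the direct rotation of Davis and Kahan \cite{DavisKahan}. For $a\ne b$, we do not claim that \eqref{new7} is optimal for all angles in norms other than the spectral norm.
\end{remark}

The limits also extend \eqref{Chen} to all ranks and all Schatten norms.

\begin{corollary}\label{cor3}
For $1\le p<\infty$,
\[
\|P_{B}-P_{A}\|_{S_{p}}^{p}+\|P_{B^{\ast}}-P_{A^{\ast}}\|_{S_{p}}^{p}\le2d+\frac{4\big(\|E\|_{S_{p}}^{p}-d\,\wt\sigma_{s}^{p}\big)}{\sigma_{r}^{p}+\wt\sigma_{s}^{p}}.
\]
Equality holds if $A^{\ast}B=0$, $AB^{\ast}=0$, and $\kappa_{A}=\kappa_{B}=1$.
\end{corollary}

\begin{proof}
The left-hand side equals $2d+2S$, where $S=\sum_{i}(\sin^{p}\theta_{i}+\sin^{p}\varphi_{i})$. Take $a=\sigma_{r}$ and $b=\wt\sigma_{s}$ in \eqref{new7}, raise to the power $p$, and add the limits $t\to0$ and $t\to\infty$. This gives $(a^{p}+b^{p})S+2db^{p}\le2\|E\|_{S_{p}}^{p}$, as required. In the stated case, $S=2r$ and $\|E\|_{S_{p}}^{p}=ra^{p}+sb^{p}$.
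\end{proof}

\section{Numerical examples}\label{sec:num}

All the bounds in the following two examples can be evaluated in closed form.

\begin{example}
Let $A$ and $B$ be as in \eqref{Ex0}, and put $\eta=\varepsilon^{-1}-\varepsilon$. Then
\[
E=\diag(-\eta,\eta,-1,1,0,0),\qquad\wt E=\diag(\eta,-\eta,-1,1,0,0).
\]
Hence $e_{M}=\wt e_{M}=1$ and $\kappa_{M}=\varepsilon^{-2}$ for $M\in\{A,B\}$, and $\Phi_{i}=\Psi_{i}=2$ for $i=0,1$. Table \ref{tab} lists the resulting bounds. The new upper bounds are exact, while the earlier ones in the table diverge as $\varepsilon\to0$. The new lower bounds gain a factor that tends to $2$ over those of \cite[Theorems 3.5 and 3.7]{Xu2020}.
\end{example}

\begin{table}[ht]
\centering
\begin{tabular}{@{}llcc@{}}
\toprule
Quantity & Estimate & Lower bound & Upper bound\\
\midrule
$\X=2$ & \cite[Theorems 3.2, 3.4]{Xu2020} & $2-2\eta^{2}(\varepsilon^{-2}-\varepsilon^{2})$ & $2+2\eta^{2}(\varepsilon^{-2}-\varepsilon^{2})$\\
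 & \cite[Theorems 3.3, 3.5]{Xu2020} & $2\varepsilon^{2}$ & $2\varepsilon^{-2}$\\
 & \eqref{new1} & $4\varepsilon^{2}/(1+\varepsilon^{4})$ & $2$\\
\midrule
$\X+\Y=4$ & \cite[Theorems 3.6, 3.7]{Xu2020} & $4\varepsilon^{2}$ & $4\varepsilon^{-2}$\\
 & \eqref{new3} & $8\varepsilon^{2}/(1+\varepsilon^{4})$ & $4$\\
\bottomrule
\end{tabular}
\caption{Bounds for the matrices in \eqref{Ex0}.}
\label{tab}
\end{table}

\begin{example}
Following \cite[Example 4.1]{Xu2020}, let $A=\diag(1,0)$ and $B=\diag\big(\frac{\varepsilon}{1+\varepsilon},\frac{\varepsilon}{10}\big)$ with $0<\varepsilon<1$. Then $\X=\Y=1$. The second bound in \eqref{Sun} is
\[
\Big(1+\frac{100}{\varepsilon^{2}}\Big)\Big(\frac{1}{(1+\varepsilon)^{2}}+\frac{\varepsilon^{2}}{100}\Big).
\]
On the other hand, $\tau=w_{1}=\varepsilon/(1+\varepsilon)$ and $\omega=0$. Thus \eqref{new5} and \eqref{new6} give $\X\le1$ and $\X+\Y\le2$. The exact values are recovered from the singular values and $\|E\|_{F}$ alone, without the correction terms used in \cite{Xu2020}.
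\end{example}

\end{document}
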